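\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{On the Price of Trust in Resilient Distributed State Estimation: A Worst-Case Three-Halves Law for Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many nodes of a directed sensor network must be made trusted so that the state of a noise-free linear plant can be estimated when any number of the other nodes are Byzantine. Suppose that there are $N$ nodes, that the plant has at most $N$ eigenvalues, all distinct, and that the sensors of each unstable mode are joined to every other node by $r$ disjoint paths. We prove that the worst-case fraction of nodes that must be trusted is
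\[
2^{-\Theta\left(\sqrt{\log^3 r/\log N}\right)},
\]
up to factors polylogarithmic in $N$. Thus redundancy $N^{\gamma}$ calls for $N^{1-\Theta(\gamma^{3/2})}$ trusted nodes in the worst case, while redundancy $2^{(\log N)^{1/3}}$ can leave $\Omega(N/\log^{1/3}N)$ of them necessary. The upper bound allows arbitrary hardening costs and is attained in randomized polynomial time. It rests on an equally tight bound for fractional packings of directed Steiner trees. We deduce that, once $\log r$ exceeds a constant multiple of $(\log N)^{1/3}(\log\log N)^{2/3}$, some allocation of $O((\log N/\log r)^{3/2})$ node types withstands the compromise of any one type, with no trusted nodes.
\end{abstract}

\section{Introduction}
In distributed state estimation, each node of a sensor network sees part of a dynamical process and has to track all of it by talking to its neighbors \cite{park,mitraTAC}. Byzantine nodes make this task expensive. To survive $f$ of them, the network must deliver each unstable mode along $2f+1$ disjoint paths to every node that cannot detect it \cite{mitra_auto}. Redundancy alone therefore tolerates only about half as many adversaries as there are paths.

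Mitra, Ghawash, Sundaram and Abbas \cite{source} studied two ways past this limit. One is to harden some nodes, so that they can be \emph{trusted}, as had been done for consensus in \cite{abbas}. The other is to build the nodes in \emph{diverse} types, so that a breach stays within one type. They showed that either measure can defeat an unbounded number of adversaries, and that the associated design problems are NP-complete. They also gave a heuristic, without a performance guarantee, that selects trusted nodes for one mode at a time. This leaves open whether the approach is affordable: \emph{does a redundant network always have a small set of nodes whose hardening protects it?}

For undirected $r$-connected graphs the answer follows from the work of Censor-Hillel, Ghaffari and Kuhn \cite{cgk}. Such a graph has a connected dominating set that carries an $O(\log N/r)$ fraction of any given node costs, and one only has to add a sensor for each mode. The networks of \cite{source} are directed, and then the modes may have to travel along different routes. Paying for each route separately gives no saving once there are more than $r$ modes. Sharing the routes is a directed Steiner tree problem. Algorithms for that problem \cite{zel,charikar} compete with the best tree, but do not say whether the best tree is cheap. Its flow relaxation, which has value at most a $1/r$ fraction of the total cost here, has large integrality gaps \cite{zk,ll}, and packing directed Steiner trees is hard to approximate \cite{cs}. To our knowledge, it was not known whether subpolynomial redundancy guarantees a tree that carries a vanishing fraction of the cost. We address the following questions.
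\begin{itemize}
\item What fraction of a directed network with redundancy $r$ must be trusted, in the worst case?
\item Can the same redundancy be exchanged for a small number of node types?
\end{itemize}

\textbf{Contributions}: We answer the first question up to the constant in the exponent and polylogarithmic factors. The answer is governed by
\begin{equation}
\Phi=\Phi(r,N)=\sqrt{\log^3 r/\log N}.
\label{eq:phi}
\end{equation}
Let $m$ be the number of critical sensor sets, which for distinct eigenvalues is at most the number of unstable modes. Theorem~\ref{thm:upper} shows that a $2^{-\Omega(\Phi)}\log^{O(1)}(2mN)$ fraction of the total hardening cost always suffices. Theorem~\ref{thm:lower} gives, for all $2\le r<N$, a network with $m\le N$ in which a $2^{-O(\Phi)}/O(\log^{1/3}N)$ fraction of the nodes is necessary. For a single mode an $O(\log^2N/r)$ fraction is enough (Remark~\ref{rem:few}), so this law is caused by the interaction of the modes.

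The main step, taken in Section~\ref{sec:steiner}, is a theorem on directed Steiner trees. Together with the lower bound, it determines to the same accuracy how many such trees can be packed fractionally when each terminal is $r$-connected from the root.

For the second question, Theorem~\ref{thm:colors} shows that $O((\log N/\log r)^{3/2})$ types suffice when $\Phi$ exceeds a constant multiple of $\log\log(2mN)$. For $r=N^{\gamma}$ and polynomial $m$, this number does not grow with $N$. We do not claim that it is optimal. All our bounds are asymptotic, and the constants have not been optimized.

\section{Notation, Terminology, and Problem Setup}
\label{sec:model}
\textbf{Notation:} The network is a directed graph $\mathcal{G}=(\cV,\mathcal{E})$ with $N\ge2$ nodes. Paths are directed and may consist of one node. We write $\log$ for $\log_2$, and $H$ and $I$ for entropy and mutual information in bits. For a function $w$ on nodes, $w(X)=\sum_{v\in X}w(v)$. All implied constants are absolute.

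\textbf{Plant and Observation Model:} The state $\mathbf{x}[k]\in\mathbb{R}^n$ and the measurement of node $i$ obey
\[
\mathbf{x}[k+1]=\mathbf{A}\mathbf{x}[k],\qquad \mathbf{y}_i[k]=\mathbf{C}_i\mathbf{x}[k].
\]
A set $\cU\subseteq\cV$ is \emph{detectable} if $(\mathbf{A},\mathbf{C}_{\cU})$ is detectable, where $\mathbf{C}_{\cU}$ stacks the matrices of its nodes. We assume that $\cV$ is detectable and that $\mathbf{A}$ has an eigenvalue of modulus at least one. The \emph{critical sets} $\cS_1,\dots,\cS_m$ are the minimal sets whose complement is not detectable \cite{mitra_auto}. A set is detectable exactly when it meets every $\cS_j$.

If the eigenvalues are distinct, each $\cS_j$ is the set of nodes that detect some unstable mode, so $m\le n$. In general $m\le n(N+1)^{g-1}$, where $g$ is the largest geometric multiplicity of an unstable eigenvalue. Indeed, a maximal undetectable set is determined by the nonzero subspace that it annihilates in some eigenspace, and at most $g-1$ of its nodes cut out that subspace.

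\textbf{Adversary Model:} We are given sets $\cZ_1,\dots,\cZ_q\subseteq\cV$, and the adversary controls an unknown subset of one of them. Its nodes are omniscient and may send arbitrary, inconsistent messages. The other nodes are \emph{regular}. They run a deterministic, causal, synchronous algorithm, which may depend on the network. \emph{Resilient estimation is possible} if some algorithm ensures $\hat{\mathbf{x}}_i[k]-\mathbf{x}[k]\to0$ at every regular node, for every initial state and every attack.

\textbf{Trust and Diversity Models:} A \emph{trusted set} $\cT$ corresponds to $q=1$ and $\cZ_1=\cV\setminus\cT$, so any number of untrusted nodes may be compromised. An \emph{allocation of $q$ types} corresponds to a partition $\cZ_1,\dots,\cZ_q$ of $\cV$. These are cases of the mono-chromatic adversary of \cite{source}.

\begin{definition}(\textbf{Backbone})
Given $\cT\subseteq\cV$, write $u\Rightarrow v$ if there is a path from $u$ to $v$ whose nodes other than $v$ lie in $\cT$. We call $\cT$ a \emph{backbone} if for every node $i$ and every $j$ there is $s\in\cS_j$ with $s\Rightarrow i$.
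\end{definition}

The relation $\Rightarrow$ is reflexive and transitive, and supersets of backbones are backbones.

\begin{definition}(\textbf{$r$-redundant network})
The network is \emph{$r$-redundant} if, whenever $i\notin\cS_j$, there are $r$ paths from $\cS_j$ to $i$ that pairwise share only $i$.
\end{definition}

By Menger's theorem, this says that $\cV\setminus\cX$ is a backbone whenever $|\cX|<r$. The next lemma turns resilience into a property of the graph. We claim no novelty for it. Necessity is the argument of \cite[Theorem 1]{mitra_auto}, and the condition is familiar from reliable message transmission \cite{kumar}.

\begin{lemma}
\label{lem:exact}
Resilient estimation is possible if and only if $\cV\setminus(\cZ_a\cup\cZ_b)$ is a backbone for all $a,b\in\{1,\dots,q\}$.
\end{lemma}
\begin{proof}
Suppose the condition holds. For each unordered pair $a,b$, each node $i$ and each $j$, fix a path from $\cS_j$ to $i$ through the corresponding backbone, and relay the measurements of its first node along it. Missing messages are read as zero. Node $i$ thus receives the measurements of a detectable set with a delay that we pad to $N$. A Luenberger observer followed by multiplication with $\mathbf{A}^N$ gives an estimate $\hat{\mathbf{x}}_i^{ab}=\hat{\mathbf{x}}_i^{ba}$. Let $\hat{\mathbf{x}}_i=\max_a\min_b\hat{\mathbf{x}}_i^{ab}$, coordinate by coordinate. If the adversary lies in $\cZ_e$, then
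\[
\min_b\hat{\mathbf{x}}_i^{eb}\le\hat{\mathbf{x}}_i\le\max_a\hat{\mathbf{x}}_i^{ae},
\]
and for regular $i$ the errors of both bounds tend to zero.

Conversely, suppose the condition fails for $a,b$ at node $i$. Then $\cU=\{u:u\Rightarrow i\}$ is not detectable, so there is $\boldsymbol{\xi}$ with $\mathbf{C}_{\cU}\mathbf{A}^k\boldsymbol{\xi}=0$ for all $k$ and $\mathbf{A}^k\boldsymbol{\xi}\not\to0$. The in-neighbors of $\cU$ outside $\cU$ split into disjoint sets $\cX_1\subseteq\cZ_a$ and $\cX_2\subseteq\cZ_b$. Consider two runs, started at $0$ and at $\boldsymbol{\xi}$. In the first, $\cX_1$ is adversarial and sends what it sends in the second. In the second, $\cX_2$ is adversarial and sends what it sends in the first. By induction on time, the nodes of $\cU$ see the same data in both runs. Hence node $i$ fails in one of them.
\end{proof}

So a network tolerates any $f$ Byzantine nodes exactly when it is $(2f+1)$-redundant, and a trusted set protects it against all other nodes exactly when that set is a backbone.

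\begin{problem}
\label{prob:price}
(\textbf{Price of Trust}) Given $r$ and $N$, find the smallest $\epsilon$ such that every $r$-redundant network on $N$ nodes with $m\le N$ has a backbone of at most $\epsilon N$ nodes.
\end{problem}

\begin{remark}
A set $\cT$ is a backbone exactly when every nonempty set that misses some $\cS_j$ has a trusted in-neighbor outside itself. For distinct real eigenvalues and a single type, this is the strong robustness condition of \cite[Theorem 3]{source}. The trusted sets constructed below can then be used with the local filter of that paper.
\end{remark}

\section{Selecting Trusted Nodes for a Single Estimator}
\label{sec:steiner}
We first serve one node $z$. After reversing the edges, the task is to grow a cheap tree from the neighbors of $z$ to every critical set. We state it abstractly.

\begin{definition}(\textbf{Steiner instance})
An \emph{instance of width $r$} is a directed graph with a set of \emph{sources} and a list of \emph{demands}. Each demand is a family of $r$ node-disjoint paths that start at sources. A node set $T$ is \emph{rooted} if each of its nodes can be reached from a source by a path inside $T$. It \emph{meets} a demand if it contains the last node of one of its paths. A \emph{solution} is a rooted set that meets all demands. A node is \emph{exposed} by $T$ if it is a source or has an in-neighbor in $T$.
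\end{definition}

A solution need not follow the given paths, and this freedom is essential. We reduce to a layered graph and cross it in rounds. In each round we buy a cheap rooted set that exposes many paths of every demand in a much later layer. The exposed nodes are the sources of the next round.

\subsection{Reducing to a Layered Graph}
An instance is \emph{layered} if its nodes form layers $V_0,\dots,V_L$ with $|V_\ell|\le2^\ell$, all edges go from a layer to the next, and all demand paths end in $V_L$. Sources may lie in any layer. A node $v\in V_\ell$ has \emph{price} $\pi(v)=2^{-\ell}$, so each layer has price at most one. The reduction uses the path-sampling idea of \cite{uy}.

\begin{lemma}
\label{lem:layer}
Consider an instance of width $r$ with $m$ demands, node set $V$ of size at most $N$, and costs $w\ge0$. There is a layered instance of width $r$, with $m$ demands and $L=\lceil\log N\rceil$, such that each of its solutions $T$ yields an original solution of cost $O(\log 2mN)\,\pi(T)\,w(V)$.
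\end{lemma}
\begin{proof}
We may assume $w(V)>0$. Give $v$ the weight $1+Nw(v)/w(V)$, so that the total weight is at most $2N$. Put $\rho_\ell=2^{1-\ell}N\ln(2mN^2L)$. Let $V_L$ be a copy of $V$. For $\ell<L$, let $V_\ell$ be a copy of the set obtained from $2^\ell$ independent samples, drawn in proportion to weight. A subpath of weight at least $\rho_\ell$ misses $V_\ell$ with probability at most $1/(2mN^2L)$. The demand paths have at most $mN^2$ subpaths. We can therefore fix samples for which no such miss occurs.

Join $u\in V_{\ell-1}$ to $v\in V_\ell$ if some path from $u$ to $v$ has weight at most $2\rho_\ell$, not counting $u$. Make $v\in V_\ell$ a source if some path from an original source to $v$ has weight at most $2\rho_\ell$.

Given a demand path, let $v_L$ be its last node. Given $v_\ell$, let $v_{\ell-1}$ be the last node of $V_{\ell-1}$ on the path up to and including $v_\ell$. The part after $v_{\ell-1}$ and up to $v_\ell$ misses $V_{\ell-1}$, so it has weight below $\rho_{\ell-1}=2\rho_\ell$. Thus $(v_{\ell-1},v_\ell)$ is an edge. If there is no such node, then $v_\ell$ is a source for the same reason. If $\ell=0$, it is a source because $2N\le2\rho_0$. This turns disjoint paths into disjoint layered paths.

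Finally, replace each node of a layered solution $T$ by the path that witnesses its status as a source or an edge into it from $T$. The result is a solution of weight at most $2\rho_0\pi(T)$, and its cost is at most $w(V)/N$ times its weight.
\end{proof}

In the next two subsections the instance is layered, and $B,\eta$ are positive integers with
\begin{equation}
M:=2^\eta\ge2^{10}L^2,\qquad D:=B^2\eta,\qquad BD>L.
\label{eq:par}
\end{equation}
We assume that all demand paths start in layer $\ell_0$ or later, and put $\ell_1=\min\{L,\ell_0+D-1\}$.

\subsection{Labeling the Paths}
The first $D$ layers can be crossed without losing any path. A node that many starting points can reach is reached by a sparse sample of them, and can then act as a starting point itself. The meaning of ``many'' grows by a factor $M$ from one band of layers to the next, which makes the sample cheap in all earlier bands.

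\begin{lemma}
\label{lem:label}
There are a rooted set $T_0$ of price $O(L^3/M)$, a set of \emph{labels}, and a set $R_a$ for each label $a$, such that every $T_0\cup R_a$ is rooted and
\begin{equation}
\textstyle\sum_a\pi(R_a)\le M^{2B+1}.
\label{eq:R}
\end{equation}
Moreover, each demand path that visits $V_{\ell_1}$ can be given a label $a$ such that its node in $V_{\ell_1}$ lies in $R_a$, and the paths of one demand get distinct labels.
\end{lemma}
\begin{proof}
Consider only the layers $\ell_0,\dots,\ell_1$. Split them into at most $B$ consecutive bands, numbered from $1$, of at most $B\eta$ layers each. Process the nodes in layer order. For $v$ in band $i$, let $\sigma^-(v)$ be the union of the lists $\sigma(u)$ of its in-neighbors. If $v$ is a source or $|\sigma^-(v)|>M^{B+i}$, call $v$ an \emph{origin} and put $\sigma(v)=\{v\}$. Otherwise put $\sigma(v)=\sigma^-(v)$. Then $|\sigma(v)|\le M^{B+i}$. Also, $a\in\sigma(v)$ exactly when some path from the origin $a$ to $v$ contains no other origin, and all nodes of such a path list $a$.

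We build $T_0$ band by band, so that each origin $a$ has an \emph{access path}. This is a path to $a$, inside the band of $a$, that starts at a node exposed by $T_0$. Its price is at most $2^{B\eta}\pi(a)=M^B\pi(a)$.

Suppose this has been done before band $i$. For an origin $a$ before band $i$, let $R_a^i$ consist of its access path and all nodes before band $i$ that list $a$. Then $T_0\cup R_a^i$ is rooted, and
\begin{equation}
\textstyle\sum_a\pi(R_a^i)\le2(L+1)M^{B+i-1}.
\label{eq:Ri}
\end{equation}
Select each of these origins independently with probability $(L+3)/M^{B+i}$, and add $R^i_a$ to $T_0$ if $a$ is selected. The expected price is $O(L^2/M)$. A set of more than $M^{B+i}$ such origins contains no selected one with probability at most $e^{-L-3}$, and there are fewer than $2^{L+1}$ nodes. So, with probability at least $1/4$, the price is $O(L^2/M)$ and every set $\sigma^-(v)$ of this kind contains a selected origin. Fix such an outcome.

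Now take the origins $v$ of band $i$ in layer order. A source is its own access path. If $\sigma^-(v)$ contains an origin of band $i$, extend the access path of that origin to $v$. Otherwise $\sigma^-(v)$ contains a selected origin $a$. Take a path from $a$ to $v$ whose nodes before $v$ list $a$. Its first node in band $i$ is exposed, so its part in band $i$ is an access path.

There are at most $L+1$ bands, so $\pi(T_0)=O(L^3/M)$. Take the origins as labels and put $R_a=R_a^{B+1}$. Then \eqref{eq:Ri} gives \eqref{eq:R}. Label each path by the last origin on it, which exists because its first node is a source. Disjoint paths get distinct labels.
\end{proof}

\subsection{Advancing the Demands}
Continuing in this way through all layers would make the lists too long. To shorten them we use an entropy inequality, proved by an averaging argument in the style of Han \cite{han}. In its application, $\tau$ is a demand, $v$ is one of its nodes, and $p$ is a small tree through which $\tau$ reaches $v$. The inequality says that the trees used by \emph{other} demands at the nodes of $\tau$ cannot be nearly the same at all of those nodes.

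\begin{lemma}
\label{lem:entropy}
Let $\tau,v,p$ be random variables with finite ranges. Given $(\tau,v,p)$, draw $p'$ from the conditional law of $p$ given $v$. Then, for every positive integer $B$,
\[
B\,I(v;p'|\tau)\ge H(p|\tau)-H(p|v)-H(v|p)/B.
\]
\end{lemma}
\begin{proof}
Draw $P=(p_1,\dots,p_B)$ by $B$ independent repetitions of the draw of $p'$. Given $v$, the variables $p,p_1,\dots,p_B$ are independent and identically distributed, so they are exchangeable. Each term in the chain rule for $H(P|p)$ is therefore at least $H(p|P)$. Hence
\[
B\,H(p|P)\le H(P|p)\le H(v|p)+B\,H(p|v).
\]
By data processing and conditional independence,
\begin{align*}
H(p|\tau)-H(p|P)&\le I(p;P|\tau)\\
&\le I(v;P|\tau)\le B\,I(v;p'|\tau).
\end{align*}
Combining the two displays proves the claim.
\end{proof}

\begin{lemma}
\label{lem:advance}
Suppose there are at most $m$ demands, of width $r'\ge2M^{16B}$. There is a rooted set of price $O(L^5\log(2m)/M)$ such that every demand is either met or has at least $r'/M^3$ paths with an exposed node in layer $\ell_0+D$ or later.
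\end{lemma}
\begin{proof}
Call a demand \emph{served} if the conclusion holds for it. A demand is already served if at least half of its paths start after layer $\ell_1$. From each other demand, retain exactly $\kappa=\lceil r'/2\rceil$ paths that visit $V_{\ell_1}$. Note that $M^{16B}\le\kappa\le2^L$. Apply Lemma~\ref{lem:label}. We prove the following.

\emph{Claim.} For every nonempty set $\cD$ of these demands, there is a random set $T$ of expected price $O(L/M)$ such that $T_0\cup T$ is rooted and serves, in expectation, an $\Omega(L^{-2})$ fraction of $\cD$.

By Markov's inequality, with probability $\Omega(L^{-2})$ such a set has price $O(L^3/M)$ and serves an $\Omega(L^{-2})$ fraction. Applying this $O(L^2\log2m)$ times to the demands not yet served proves the lemma.

To prove the claim, set $W_\ell=M^{2B+3+2\lfloor\ell/D\rfloor}$. By \eqref{eq:par},
\begin{equation}
M^{2B+3}\le W_\ell\le M^{4B+1},\quad W_{\ell-D}=W_\ell/M^2.
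\label{eq:W}
\end{equation}
Follow the $Q=\kappa|\cD|$ paths through the layers after $\ell_1$. Let $t(v)$ be the number of paths that arrive at $v\in V_\ell$ without having stopped. The node $v$ \emph{keeps} the $W_\ell$ most frequent labels among them, or all of them if there are fewer. Paths with other labels \emph{stop} at $v$. A label that is not kept belongs to at most $t(v)/W_\ell$ of the arriving paths.

Let $F_a^\ell$ consist of $R_a$ and the nodes in layers $\ell_1+1,\dots,\ell$ that keep $a$. If label $a$ arrives at $v\in V_\ell$, then $v$ has an in-neighbor in $F_a^{\ell-1}$. So $T_0\cup F_a^\ell$ is rooted, and
\begin{equation}
\textstyle\sum_a\pi(F_a^\ell)\le(L+1)W_\ell.
\label{eq:F}
\end{equation}

\textbf{Case 1}: \emph{At least $Q/2$ paths never stop.} Then a quarter of the demands have at least $\kappa/4$ such paths. Include each $F_a^L$ in $T$ independently with probability $1/(MW_L)$. The expected price is $O(L/M)$ by \eqref{eq:F}. The labels within a demand are distinct and $\kappa/4\ge MW_L$, so each of these demands is met with probability at least $1/2$.

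Outside Case 1, at least $Q/(2L)$ paths stop in one layer $\ell>\ell_1$. Fix this layer, note that $\ell\ge\ell_0+D$, and write $W=W_\ell$. Call $v\in V_\ell$ \emph{crowded} if more than $M^2W$ labels arrive at it.

\textbf{Case 2}: \emph{At least $Q/(4L)$ paths stop at crowded nodes.} Then a $1/(8L)$ fraction of the demands have at least $\kappa/(8L)$ such paths. Include each $F_a^{\ell-1}$ independently with probability $1/(MW)$, at expected price $O(L/M)$. With probability at least $1-2^Le^{-M}\ge1/2$, all crowded nodes are exposed, and these demands are served.

\textbf{Case 3}: \emph{At least $Q/(4L)$ paths stop at uncrowded nodes of $V_\ell$.} We work with these paths, in four steps.

\emph{Step 1: Pruning.} Repeatedly discard all paths of a demand that has fewer than $\kappa/(16L)$ left, and all paths at a node $v$ that has fewer than $t(v)/(16L)$ left. Each rule discards at most $Q/(16L)$ paths in total, so at least $Q/(8L)$ remain. Pick one uniformly. Let $\tau$ be its demand, $v$ its node in $V_\ell$, and $a$ its label. Then
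\begin{equation}
\Prob(a|v)\le16L/W,\qquad\Prob(\tau)\le8L/|\cD|.
\label{eq:flat}
\end{equation}

\emph{Step 2: Trunks and branches.} For each label $a$, call the nodes where a remaining path with label $a$ stops its \emph{tips}. Give every tip, and every node in layers $\ell_1+1,\dots,\ell-1$ that keeps $a$, a parent among its in-neighbors in $F_a^{\ell-1}$. This defines a forest hanging from $R_a$. The \emph{trunk} of $a$ consists of $R_a$ and the forest nodes whose subtrees contain more than $2^DM^4$ tips. The rest of the forest falls into subtrees hanging from the trunk, which we call \emph{branches}. Each has at most $2^DM^4$ tips, and each tip lies in a branch. Branches of different labels count as different.

We next bound the total price of the trunks. There are at most $2^\ell M^2W$ tips, counted with their labels. Hence the trunks have at most $2^{\ell-D}W/M^2$ forest nodes in any one layer. In a layer $j\ge\ell-D$ these have price at most $W/M^2$. In an earlier layer they have price at most $W_j\le W/M^2$. With \eqref{eq:R} and \eqref{eq:W}, the trunks have total price at most $(L+1)W/M^2$.

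Following the tree rounding of \cite{gkr}, select each label independently with probability $\theta_1=M/W$, and put its trunk in $T$. Then select each branch of a selected label independently with probability $\theta_2=M^{-2}$, and put it in $T$ without its tips. The set $T_0\cup T$ is rooted, and it exposes all tips of selected branches. By the bound on trunks and \eqref{eq:F}, $\E\,\pi(T)\le2(L+1)/M$.

\emph{Step 3: Many demands are spread over many branches.} Let $p$ be the branch of label $a$ that contains $v$. The paths of a demand have distinct labels, and $v$ is not crowded. So \eqref{eq:W} and the size of the branches give
\begin{align*}
H(p|\tau)&\ge\log\tfrac{\kappa}{16L}\ge(16B-1)\eta,\\
H(p|v)&\le\log(M^2W)\le(4B+3)\eta,\\
H(v|p)&\le\log(2^DM^4)=(B^2+4)\eta.
\end{align*}
Lemma~\ref{lem:entropy} yields $I(v;p'|\tau)\ge3\eta$. Let $\nu_v$ be the law of $p$ given $v$, and let $\mu_\tau=\E[\nu_v|\tau]$. Then
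\[
\E\log\frac{\nu_v(p')}{\mu_\tau(p')}=I(v;p'|\tau)\ge3\eta.
\]
The ratio is at most $\kappa\le2^L$, since $\Prob(v|\tau)\ge1/\kappa$ whenever it is positive. It is therefore at least $M^2$ with probability at least $\eta/L\ge1/L$.

Call a branch $b$ \emph{light} for $\tau$ if $\mu_\tau(b)\le16L/(M^2W)$, and let $\alpha_\tau$ be the $\mu_\tau$-mass of the light branches. By \eqref{eq:flat}, $p'$ is light whenever the ratio is at least $M^2$, so $\E\,\alpha_\tau\ge1/L$. Thus $\alpha_\tau\ge1/(2L)$ with probability at least $1/(2L)$. By \eqref{eq:flat} again, this holds for at least $|\cD|/(16L^2)$ demands.

\emph{Step 4: Such a demand is served with probability at least $1/2$.} Fix $\tau$ with $\alpha_\tau\ge1/(2L)$. Let $Z$ be the $\mu_\tau$-mass of its selected light branches, so that $\E Z=\theta_1\theta_2\alpha_\tau=\alpha_\tau/(MW)$. Different labels contribute independently. By \eqref{eq:flat}, the branches of one label have total $\mu_\tau$-mass at most $16L/W$. Bounding the variance of each contribution by its second moment gives
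\[
\operatorname{Var}Z\le\E Z\Big(\frac{16L}{M^2W}+\theta_2\frac{16L}{W}\Big)\le\frac{64L^2}{M}(\E Z)^2.
\]
By Chebyshev's inequality and \eqref{eq:par}, $Z\ge\E Z/2$ with probability at least $3/4$.

For a node $v$ with remaining paths, let $Y_v$ be the sum of $\Prob(a|v)$ over the selected labels. It has mean $\theta_1$, and its independent terms are at most $16L/W$. By Chernoff's bound, $Y_v\le2\theta_1$ for all $v$ with probability at least $1-2^Le^{-M/(48L)}\ge3/4$.

Suppose both events occur. The $\nu_v$-mass of the selected branches is at most $2\theta_1$, and it is zero unless $v$ is exposed. Averaging over $v$ given $\tau$, we obtain
\[
\Prob(v\text{ is exposed}\,|\,\tau)\ge\frac{Z}{2\theta_1}\ge\frac{\theta_2\alpha_\tau}{4}\ge\frac1{8LM^2}.
\]
The demand has at least $\kappa/(16L)$ remaining paths. So at least $\kappa/(128L^2M^2)\ge r'/M^3$ of them have an exposed node in $V_\ell$. This proves the claim.
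\end{proof}

\subsection{The Resulting Guarantee}
\begin{theorem}
\label{thm:steiner}
Let $2\le r\le N$. Every instance of width $r$, with at most $N$ nodes, at most $m$ demands and nonnegative node costs, has a solution that carries at most a
\[
(\log2mN)^{O(1)}\,2^{-\Phi(r,N)/240}
\]
fraction of the total cost. Such a solution can be found in expected polynomial time.
\end{theorem}
\begin{proof}
Put $L=\lceil\log N\rceil$ and
\[
B=\Big\lceil\sqrt{40(L+1)/\log r}\,\Big\rceil,\qquad\eta=\Big\lfloor\frac{\log r}{20B}\Big\rfloor.
\]
Then $B\le12\sqrt{\log N/\log r}$, so $\eta\ge\Phi/240-1$. If $2^\eta<2^{10}L^2$, the stated fraction can be taken to exceed one, and the union of all demand paths is a solution. Otherwise $\eta\ge\log r/(40B)$. Hence \eqref{eq:par} holds, and $r\ge M^{20B}$.

Pass to the layered instance of Lemma~\ref{lem:layer}, and apply Lemma~\ref{lem:advance} with $\ell_0=0,D,2D,\dots$ After each round, drop the demands that are met and declare all exposed nodes to be sources. For each other demand, retain $\lceil r'/M^3\rceil$ of the paths provided by the lemma, starting from their exposed nodes in layer $\ell_0+D$ or later. The union of the sets bought remains rooted with respect to the original sources.

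There are $\lceil(L+1)/D\rceil\le B$ rounds, so the width never falls below $M^{17B}$ and the lemma always applies. In the last round $\ell_0+D>L$, so all remaining demands are met. The number of rounds is also at most $L+1$, so the total price is $O(L^6\log(2m)/M)$. Lemma~\ref{lem:layer} gives the stated cost.

Each random choice that we fixed succeeds with probability $\Omega(L^{-2})$, and its success can be checked in polynomial time. Repeating each choice until it succeeds gives the algorithm.
\end{proof}

\section{On the Price of Trust and Diversity}
\label{sec:price}
\subsection{Selecting Trusted Nodes for the Entire Network}
We cannot afford to apply Theorem~\ref{thm:steiner} to the whole network once for each node. We first divide the network into disjoint cells, merging them in the manner of Bor\r{u}vka's algorithm, and then serve one node in each cell.

\begin{theorem}
\label{thm:upper}
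There is an absolute constant $c$ with the following property. Let $2\le r\le N$, and consider an $r$-redundant network with $N$ nodes, $m$ critical sets and costs $w\ge0$. It has a backbone of cost at most $\epsilon\,w(\cV)$, where
\begin{equation}
\epsilon=(\log2mN)^{c}\,2^{-\Phi(r,N)/720}.
\label{eq:eps}
\end{equation}
Given the critical sets, such a backbone can be found in expected polynomial time.
\end{theorem}
\begin{proof}
We may assume $r\ge3$, since $\cV$ is a backbone. We maintain a set $\cT$ and a partition of $\cV$ into cells. Each cell contains a \emph{leader} $z$ with $z\Rightarrow v$ for all $v$ in the cell. Initially $\cT$ is empty and the cells are singletons. A cell is \emph{closed} if, for each $j$ with $z\notin\cS_j$, it contains $\lceil r/2\rceil$ paths from $\cS_j$ to $z$ that share only $z$. Otherwise it is \emph{open}.

Let $X$ be an open cell. For some $j$, more than $r/2$ of the $r$ paths from $\cS_j$ to its leader are not contained in $X$. Start each of them at its last node outside $X$, which we call its \emph{gate}. The gates are distinct, and the interiors are disjoint subsets of $X$. So at least $r/4$ of these paths are \emph{cheap}, meaning that their interior costs at most $4w(X)/r$.

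Mark each node independently with probability $\min\{1,4\ln(4N)/r\}$. With probability at least $1/4$, the marked nodes cost $O(\log N/r)\,w(\cV)$ and every open cell has a cheap path with a marked gate. For each open cell, add the gate and the interior of one such path to $\cT$, and point the cell to the cell of the gate. The leader $z'$ of that cell now satisfies $z'\Rightarrow z$.

Each connected component of the pointer graph contains either one closed cell or one cycle of at least two open cells, and all its pointers lead there. Merge the component into one cell. Its leader is that of the closed cell, or that of a cell on the cycle. A cell of the first kind is closed, so the number of open cells at least halves. After $O(\log N)$ repetitions all cells are closed, at total cost $O(\log^2N/r)\,w(\cV)$.

Now take a cell $X$ with leader $z$. Reverse the edges inside $X\setminus\{z\}$, and let the sources be the in-neighbors of $z$ in $X$. For each $j$ with $z\notin\cS_j$, the reversed paths, with $z$ deleted, form a demand of width $\lceil r/2\rceil\ge\sqrt r$. Add the solution from Theorem~\ref{thm:steiner} to $\cT$. Then every $\cS_j$ contains a node $s$ with $s\Rightarrow z$, and by transitivity $\cT$ is a backbone. The cost bound follows because the cells are disjoint, $\Phi(\lceil r/2\rceil,N)\ge\Phi(r,N)/3$, and $1/r\le2^{-\Phi}$. All the path families can be found by maximum flows.
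\end{proof}

\begin{remark}
\label{rem:few}
Buying the cheapest path of each demand in the last step gives the fraction $O((m+\log^2N)/r)$. This is the better bound when there are few modes.
\end{remark}

\subsection{A Matching Lower Bound}
One step of the next construction resembles the integrality gap instances of \cite{zk,ll}: a node has many in-neighbors, and its position does not tell which of them a given demand needs. Our step has equally many inputs and outputs, joined by disjoint paths, so it can be repeated with no loss of width. Each repetition multiplies the in-degree by $M$ and thins the reached outputs by a further factor $M$. The set systems used are an averaged form of the weak designs of \cite{rrv}.

\begin{theorem}
\label{thm:lower}
For all $2\le r<N$ there is an $r$-redundant network with $N$ nodes, monitoring a plant with at most $N$ eigenvalues, all real and distinct, in which every backbone has
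\[
\Omega\big(N\,2^{-64\Phi(r,N)}/\log^{1/3}N\big)
\]
nodes.
\end{theorem}
\begin{proof}
Put $\rho=\lceil\log r\rceil$ and
\[
B=\min\big\{\rho,\lfloor\sqrt{\log N/(8\rho)}\rfloor\big\}.
\]
If $B=0$, then $64\Phi\ge\log N$. It then suffices to take a complete graph in which exactly $r$ nodes measure a scalar unstable plant, since its backbones are nonempty. Otherwise put $\eta=\lceil\rho/B\rceil$, $M=2^\eta$ and $h=B\eta$. Then $\rho\le h\le2\rho$, and
\begin{equation}
\eta\le1+16\Phi,\qquad 4B^3\eta\le\log N.
\label{eq:lowpar}
\end{equation}

\emph{Step 1: A Steiner instance.} Let $J,J'$ be independent uniform $h$-subsets of $\{1,\dots,Bh\}$. Summing over the subsets of $J$ the probability of lying in $J'$ gives $\E\,2^{|J\cap J'|}\le(1+1/B)^h\le e^\eta$. So for each $i=1,\dots,B$ we can fix $h$-subsets $J_{i,s}$, $1\le s\le M^i$, with
\begin{equation}
M^{-i}\sum_s\sum_{t\ne s}2^{|J_{i,s}\cap J_{i,t}|}\le M^ie^\eta.
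\label{eq:design}
\end{equation}

A \emph{block} is a copy of $\{0,1\}^h$, and a \emph{cube} is a copy of $\{0,1\}^{Bh}$. Generation $0$ is one block, whose nodes are the sources. For $i=1,\dots,B$, attach a new cube to each block $X$ of generation $i-1$. For every $s$, the cube node $x$ gets an edge from the node $x|_{J_{i,s}}$ of $X$.

For every $s$ and every assignment $z$ to the coordinates outside $J_{i,s}$, give $X$ a child block of generation $i$. Its node $y$ has a single incoming edge, from the cube node that equals $y$ on $J_{i,s}$ and $z$ elsewhere. We say that this cube node \emph{feeds} $y$.

Each block is joined to each of its children by $2^h$ disjoint paths. Concatenating them gives a demand of width $2^h\ge r$ for each block of generation $B$. The graph has $2B+1$ levels, made of blocks and of cubes in turn. A block has at most $2^{Bh}$ children, so by \eqref{eq:lowpar} each level has at most $2^{B^2h+h}\le\sqrt N$ nodes.

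\emph{Step 2: Every solution is large.} Let $T$ be a solution. Let $\epsilon_0$ be the fraction of the sources in $T$, and $\epsilon_i$ the fraction of the $i$th level of cubes in $T$. We show that
\begin{equation}
\epsilon_0+\epsilon_1+\dots+\epsilon_B\ge M^{-5/2}.
\label{eq:sum}
\end{equation}
For each $x\in T$ in the $i$th level of cubes, fix an index $s(x)$ such that its in-neighbor $x|_{J_{i,s(x)}}$ lies in $T$. Descend through blocks $X_0,\dots,X_B$, choosing the child $(s_i,z_i)$ uniformly at each step. Say that step $i$ \emph{leaks} if there are $t\ne s_i$ and a cube node $x$ feeding $X_i$ such that the node $x|_{J_{i,t}}$ of $X_{i-1}$ lies in $T$. Let $G_i$ be the event that none of the first $i$ steps leaks, and put
\[
\delta_i=2^{-h}\,\E\big[\mathbf{1}_{G_i}\,|T\cap X_i|\big].
\]

On $G_i$, each node of $T\cap X_i$ is fed by some $x\in T$ with $s(x)=s_i$. The node feeding a uniform node of $X_i$ is uniform in its level and independent of $s_i$. Hence $\delta_i\le\epsilon_i/M^i$. This also holds for $i=0$.

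Next fix $X_{i-1}$, $s_i$ and $t\ne s_i$. The restrictions to $J_{i,t}$ of the nodes feeding $X_i$ form a uniformly random part of a partition of $X_{i-1}$ into parts of size $2^{|J_{i,s_i}\cap J_{i,t}|}$. The probability that this part meets $T$ is at most its size times $2^{-h}|T\cap X_{i-1}|$. By \eqref{eq:design},
\[
\Prob(G_{i-1}\setminus G_i)\le M^ie^\eta\delta_{i-1}\le M^{5/2}\epsilon_{i-1}.
\]
Finally $T$ meets $X_B$, so $\Prob(G_B)\le2^h\delta_B\le\epsilon_B$. These $B+1$ probabilities sum to one, which proves \eqref{eq:sum}.

\emph{Step 3: The sensor network.} Let $N_0=\lfloor N/(2B+2)\rfloor$. Since $\log N\ge8B^2$, we have $N_0\ge\sqrt N$. In a level with $u$ nodes, replace each node by a directed chain of $\lfloor N_0/u\rfloor$ nodes, entered at its first node and left at its last. Each level now has between $N_0/2$ and $N_0$ nodes.

Let $\mathbf{A}$ be diagonal, with one distinct unstable eigenvalue for each block of generation $B$. The last nodes of the chains of that block measure the corresponding coordinate, and no other node measures anything. These sets of nodes are the critical sets. Now reverse all edges, and add \emph{relays} to bring the number of nodes to $N$. There are at least $N_0\ge2^h$ relays. Each receives an edge from the end of every reversed source chain, and sends an edge to every other node.

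Deleting fewer than $2^h$ nodes leaves a relay, and leaves a path from each $\cS_j$ to it. So the network is $2^h$-redundant. A backbone contains, for each $j$, a path from $\cS_j$ that ends just before its first relay. These paths traverse whole chains, and their chains form a solution of the Steiner instance. By \eqref{eq:sum}, the backbone has at least $N_0M^{-5/2}/2$ nodes. The theorem follows from \eqref{eq:lowpar}.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the answer to Problem~\ref{prob:price} is $2^{-\Theta(\Phi)}$, up to factors polylogarithmic in $N$.

\begin{remark}
(\textbf{Few Adversaries Already Force the Bound})
In the network of Step 3, only $(2B+1)2^h$ chains can be reached from $\cS_j$ without passing a relay. If no trusted path leads from $\cS_j$ to the relays, then at most one untrusted node from each of these chains suffices to separate them. By Lemma~\ref{lem:exact}, the lower bound therefore holds even if only $(B+1)2^h$ untrusted nodes can be compromised. This exceeds the redundancy $2^h$ by a factor of at most $h+1$.
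\end{remark}

\begin{remark}
(\textbf{Implications for Steiner Tree Packing})
Consider a directed graph with at most $N$ nodes, a root, and terminals without outgoing edges. Give the remaining nodes unit capacity, and suppose that each terminal has $r$ internally disjoint paths from the root through these nodes. By linear programming duality, Theorem~\ref{thm:steiner} gives a fractional packing of Steiner trees of value $2^{\Omega(\Phi)}/\log^{O(1)}N$. Inequality \eqref{eq:sum} shows that no more than $2^{O(\Phi)}\log^{O(1)}N$ can be guaranteed. Applied to the line graph, the first bound also gives a multicast rate achievable by routing in any network of $N$ unit-capacity edges with minimum cut $r$. Network coding achieves rate $r$ in such a network \cite{acly}; see \cite{ac} for the relation between this gap and integrality gaps.
\end{remark}

\subsection{Allocating Diversity}
Because Theorem~\ref{thm:upper} holds for all costs, it yields many backbones that rarely overlap. These tell us how to assign the types.

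\begin{theorem}
\label{thm:colors}
Consider an $r$-redundant network with $2\le r\le N$, and let $\epsilon$ be as in \eqref{eq:eps}. If an integer $q\ge3$ satisfies $N(q\epsilon)^{q/2}<1$, then some allocation of $q$ types makes resilient estimation possible, with no trusted nodes, when any number of nodes of one type are Byzantine. In particular, there is an absolute constant $c'$ such that
\[
q=O\big((\log N/\log r)^{3/2}\big)
\]
types suffice whenever $\Phi(r,N)\ge c'\log\log(2mN)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper} and the minimax theorem, there is a random backbone that contains each node with probability at most $\epsilon$. Draw an independent copy $\cT_{ab}$ for each unordered pair of distinct types. We want to give each node $v$ a type $a$ such that $v\notin\cT_{ab}$ for all $b\ne a$.

If $v$ has no such type, then the pairs whose backbones contain $v$ cover all $q$ types. Repeatedly take the smallest type not yet covered and choose such a pair containing it. The first $\lceil q/2\rceil$ choices are distinct pairs, and there are at most $q^{\lceil q/2\rceil}$ possible sequences. So $v$ has no type with probability at most $(q\epsilon)^{q/2}<1/N$.

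Hence there is an outcome in which all nodes receive a type. Then $\cT_{ab}$ avoids $\cZ_a\cup\cZ_b$, and Lemma~\ref{lem:exact} applies.

For the last statement, take $q=\lceil5000\log N/\Phi\rceil$. If $c'$ is large enough, then $\epsilon\le2^{-\Phi/1000}$ and $q\le2^{\Phi/2000}$. This gives $(q\epsilon)^{q/2}\le N^{-5/4}$.
\end{proof}

The estimator here is that of Lemma~\ref{lem:exact}, which uses knowledge of the network. The allocation need not satisfy the local condition of \cite{source}.

\section{Conclusion}
We determined the worst-case amount of trust that a directed, $r$-redundant sensor network with at most $N$ critical sets needs in order to withstand arbitrarily many Byzantine nodes. Up to polylogarithmic factors, the trusted fraction is $2^{-\Theta(\Phi)}$. A polynomial amount of redundancy therefore always gives a polynomial saving, and it can alternatively be exchanged for a bounded number of node types. Redundancy up to $2^{(\log N)^{1/3}}$ may save only a factor $O(\log^{1/3}N)$. The best constant in the exponent remains open. So does the optimal number of types, in particular when the redundancy is below the threshold of Theorem~\ref{thm:colors}.

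\end{document}
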